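# GREEDY APPROXIMATION CLASSES WITHOUT QUASI-GREEDINESS

Claude

*Autonomous unpublished manuscript*

We determine the quasi-normed Schauder bases of a quasi-Banach space whose greedy classes $\mathcal G^\alpha_s$ are weighted Lorentz spaces $\mathcal K^{1/\alpha}_s(w)$. They are exactly the super-democratic ones, whether quasi-greedy or not. For the remaining ones, no class $\mathcal G^\alpha_s$ is even closed under addition. The same holds for bounded Markushevich bases with bounded coefficient functionals, with an averaged form of super-democracy. Each basis of either kind has a critical rate $\beta\in[0,\infty]$ such that

$$\mathcal G^\alpha_s=\mathcal A^\alpha_s\iff\alpha>\beta ,$$

where $\mathcal A^\alpha_s$ is the class of best $m$-term approximation. For Schauder bases, the Chebyshev greedy algorithm has the same critical rate. Every $\beta\in[0,\infty]$ occurs for a super-democratic Schauder basis of Hilbert space that is not quasi-greedy.

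*Key words and phrases:* greedy class, best $m$-term approximation, weighted Lorentz space, super-democratic basis, Chebyshev greedy algorithm, critical rate.

## 1. Introduction

Consider a Banach space $X$ with a quasi-normed Schauder basis $\mathcal S=\{g_k\}_{k\ge1}$, so that $\|g_k\|\asymp1$. For $f=\sum_kc_k(f)g_k$, let $\sigma_m(f)$ be the distance from $f$ to the linear combinations of $m$ basis vectors. Let $\gamma_m(f)$ be the error made by keeping the $m$ terms with the largest coefficients. For $0<\alpha<\infty$ and $0<s\le\infty$, these errors define the *approximation class* and the *greedy class*

$$\mathcal A^\alpha_s=\{f:\{\sigma_m(f)\}\in\ell_{1/\alpha,s}\},\qquad \mathcal G^\alpha_s=\{f:\{\gamma_m(f)\}\in\ell_{1/\alpha,s}\},$$

where $\ell_{1/\alpha,s}$ is the Lorentz sequence space. One would like to recognize their members from the decreasing rearrangement $c^\star_m(f)$ of $\{|c_k(f)|\}$. This means identifying them with a *smoothness space*

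$$\mathcal K^{1/\alpha}_s(w)=\big\{f:\{m^{\alpha-1/s}w_mc^\star_m(f)\}_{m\ge1}\in\ell_s\big\},$$

where the weight $w$ is non-decreasing and $w_{2m}\lesssim w_m$. Gribonval and Nielsen introduced the greedy classes and proved the following.

**Theorem 1.1** ([8, Theorem 5.1]). *Suppose that $\mathcal S$ is quasi-greedy, that is, $\gamma_m(f)\to0$ for all $f$. If $\mathcal S$ is democratic, then $\mathcal G^\alpha_s=\mathcal K^{1/\alpha}_s(w)$ for all $\alpha,s$, with equivalent norms and $w_m=\max_{n\le m}\|g_1+\dots+g_n\|$. Conversely, such an equivalence for one pair $(\alpha,s)$ and one weight forces democracy.*

Garrigós, Hernández and de Natividade [7] obtained optimal embeddings for unconditional bases and found examples in which $\mathcal G^\alpha_s$ is not linear. Wojtaszczyk [15] proved that, for an unconditional basis, the norms of $\mathcal G^\alpha_s$ and $\mathcal A^\alpha_s$ are equivalent exactly when the basis is democratic. Berná, Chu and Hernández [5] introduced Chebyshev greedy classes and studied them for quasi-greedy bases.

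The closest earlier work is that of Berasategui, Berná and García [3]. They weaken quasi-greediness to truncation quasi-greediness together with a mild convergence property. In that setting they obtain the Lorentz description and characterize the equality of the classes as sets. They also allow more general rates than the powers $m^{-\alpha}$ considered here.

The Lorentz descriptions in these papers rest on the estimate

$$w_mc^\star_m(f)\lesssim\|f\|,\qquad f\in X,\ m\ge1. \tag{1}$$

Our purpose is to find exact conditions that assume neither (1) nor any form of quasi-greediness. We replace (1) by a lower bound for the error that holds at a fixed proportion of the greedy steps.

Section 3 contains the main theorem. For a Schauder basis, it says that $\mathcal G^\alpha_s$ is a smoothness space if and only if it is closed under addition, and that this happens if and only if the basis is super-democratic. The theorem also gives the exact condition for Markushevich bases. In Section 4 we show that $\mathcal G^\alpha_s=\mathcal A^\alpha_s$ precisely when $\alpha$ exceeds a critical rate $\beta(\mathcal S)$. Section 5 treats the Chebyshev classes of Schauder bases. In Section 6 we construct super-democratic Schauder bases of Hilbert space that violate (1) and have any prescribed critical rate.

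## 2. Notations and definitions

From now on $X$ is a quasi-Banach space over $\mathbb F=\mathbb R$ or $\mathbb C$. By the Aoki–Rolewicz theorem we may assume that $\|f+h\|^p\le\|f\|^p+\|h\|^p$ for some $0<p\le1$. Constants implied by $\lesssim$ and $\asymp$ may depend on $X,\mathcal S,\alpha,s$.

A *basis* is a bounded sequence $\mathcal S=\{g_k\}_{k\ge1}$ with dense span, having biorthogonal functionals $c_k$ that are uniformly bounded and separate points. Thus $c_k(f)\to0$ and $c_1^\star(f)\lesssim\|f\|$. A *Schauder basis* is always assumed quasi-normed, and is then a basis in this sense.

The support of $f$ is $\{k:c_k(f)\ne0\}$. We write $\Sigma_N$ for the closed set of vectors whose support has at most $N$ elements. A *greedy ordering* of $f$ is an injection $\pi:\mathbb N\to\mathbb N$ with $|c_{\pi(n)}(f)|=c^\star_n(f)$. For $n\ge0$ put

$$G_n(f,\pi)=\sum_{k\le n}c_{\pi(k)}(f)g_{\pi(k)},\qquad\gamma_n(f,\pi)=\|f-G_n(f,\pi)\|,\qquad\gamma_n(f)=\sup_\pi\gamma_n(f,\pi),$$

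$$\vartheta_n(f)=\sup_\pi\operatorname{dist}\big(f,\operatorname{span}\{g_{\pi(k)}\}_{k\le n}\big),\qquad\sigma_n(f)=\operatorname{dist}(f,\Sigma_n).$$

Then $\sigma_n\le\vartheta_n\le\gamma_n$, and the first two sequences are non-increasing. Our weight is

$$w_m=\sup\{\|f\|:f\in\Sigma_m,\ c^\star_1(f)\le1\}.$$

It is non-decreasing, and splitting supports gives

$$w_n\le\lambda^{1/p}w_m\qquad\text{if }\lambda\in\mathbb N\text{ and }n\le\lambda m. \tag{2}$$

**Definition 2.1.** A *path* of length $m$ is a sequence $S_n=\sum_{j\le n}\varepsilon_jg_{k_j}$, $1\le n\le m$, with distinct indices $k_j$ and scalars $\varepsilon_j\in\mathbb F$ of modulus one. The basis is *super-democratic* if $\|S_m\|\gtrsim w_m$ for all paths. It is *super-democratic in the mean* if there is $c>0$ such that all paths satisfy

$$\frac1m\sum_{n=1}^m\|S_n\|\ge c\,w_m. \tag{3}$$

**Remark 2.1.**

1. Expanding real and imaginary parts as $\sum_{j\ge1}\pm2^{-j}$ shows that $w_m\asymp\sup\|S_m\|$, the supremum being over all paths. Hence super-democracy is the notion of [9], with complex signs allowed when $\mathbb F=\mathbb C$. *Democracy* only compares the sums $\sum_{k\in\Lambda}g_k$ over sets of equal size. For quasi-greedy bases the two notions agree [14, 1].
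2. By (2), super-democracy implies (3). For Schauder bases the converse holds, since listing the indices in increasing order gives $\|S_n\|\lesssim\|S_m\|$. It fails for general bases (Proposition 6.1).
3. Under (3), our weight is equivalent to the weight in Theorem 1.1.

Fix $\alpha$ and $s$. For a sequence $e=\{e_n\}_{n\ge0}$, set

$$\|e\|_E=|e_0|+\big\|\{n^{\alpha-1/s}e_n^\star\}_{n\ge1}\big\|_{\ell_s},\qquad e^\star_n=\inf_{|\Lambda|<n}\ \sup_{k\ge1,\,k\notin\Lambda}|e_k|.$$

Applying this to $\{\sigma_n(f)\}$, $\{\vartheta_n(f)\}$ and $\{\gamma_n(f)\}$ defines $\|f\|_{\mathcal A^\alpha_s}$, $\|f\|_{\mathcal{CG}^\alpha_s}$ and $\|f\|_{\mathcal G^\alpha_s}$. Each class consists of the $f\in X$ for which the corresponding quantity is finite. On $\mathcal K_s^{1/\alpha}(w)$ we use the equivalent dyadic quasi-norm

$$|f|_{\alpha,s}=\big\|\{2^{j\alpha}w_{2^j}c^\star_{2^j}(f)\}_{j\ge0}\big\|_{\ell_s}.$$

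We need four elementary properties of $E$. In the last three, $e$ is non-negative.

- **(E1)** $E$ is a quasi-Banach lattice on which the left and right shifts are bounded.
- **(E2)** If $e$ is non-increasing, then $\|e\|_E\asymp e_0+\|\{2^{j\alpha}e_{2^j}\}_{j\ge0}\|_{\ell_s}$.
- **(E3)** Let $\eta>0$. If for each $j\ge0$ we have $e_n\ge t_j\ge0$ for at least $\eta2^j$ indices $n\in[2^j,2^{j+1}]$, then $\|\{2^{j\alpha}t_j\}\|_{\ell_s}\le C_\eta\|e\|_E$.
- **(E4)** For a family of sequences $e\le1$ supported in $[0,m]$, with $m\to\infty$ and $\sum_ne_n=o(m)$, we have $\|e\|_E=o(m^\alpha)$.

The first two are standard. Property (E3) follows from $t_j\le e^\star_{\lceil\eta2^j\rceil}$, and (E4) from $e_n^\star\le\min(1,n^{-1}\sum_ke_k)$.

We also use the discrete Hardy inequality (see [6]). For $\delta>0$, $0<q\le1$ and non-negative sequences $x,y$,

$$y_j^q\le\sum_{i\ge0}\big(2^{-\delta|i-j|}x_i\big)^q\ \text{ for all }j\quad\Longrightarrow\quad\|y\|_{\ell_s}\le C(\delta,q,s)\|x\|_{\ell_s}. \tag{4}$$

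**Remark 2.2.** As in [8], we rearrange the errors in the definition of $\mathcal G^\alpha_s$. The papers [3, 5, 7, 15] use $|e_n|$ in place of $e^\star_n$. Properties (E1)–(E3) hold for that variant too. So does (E4) when $s<\infty$, as one sees by treating $n\le\eta m$ and $n>\eta m$ separately. Our proofs use nothing else about $E$, and they do not need (E4) for Schauder bases. The results therefore hold for both definitions whenever $s<\infty$ or $\mathcal S$ is a Schauder basis.

## 3. Greedy approximation with general bases

**Theorem 3.1.** *For a basis $\mathcal S$ of a quasi-Banach space $X$, the following are equivalent.*

1. *$\mathcal S$ is super-democratic in the mean.*
2. *For all $\alpha>0$ and $s\in(0,\infty]$ we have $\mathcal G^\alpha_s=\mathcal K^{1/\alpha}_s(w)$, and*
$$\|f\|_{\mathcal G^\alpha_s}\asymp\|\{\gamma_n(f,\pi)\}\|_E\asymp|f|_{\alpha,s} \tag{5}$$
*uniformly in $f\in X$ and in its greedy orderings $\pi$.*
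3. *For some $\alpha>0$ and $s\in(0,\infty]$, the set $\mathcal G^\alpha_s$ is closed under addition.*

*For a Schauder basis, these conditions hold if and only if $\mathcal S$ is super-democratic.*

**Remark 3.1.** Smoothness spaces are linear, because $c^\star_{2m}(f+h)\le c^\star_m(f)+c^\star_m(h)$. So condition 3 holds whenever $\mathcal G^\alpha_s$ equals some smoothness space as a set. By Remark 2.1, Theorem 3.1 contains Theorem 1.1.

The implication 1 ⇒ 2 rests on two lemmas. The first is the usual dyadic estimate; compare [12], [8, Lemma 5.3] and [3, Lemma 3.7]. The second is our substitute for (1).

**Lemma 3.1.** *For every basis and all $n\ge2^j$,*

$$\gamma_n(f)^p\le\sum_{i\ge j}\big(w_{2^i}c^\star_{2^i}(f)\big)^p. \tag{6}$$

*Consequently $\|f\|_{\mathcal G^\alpha_s}\lesssim|f|_{\alpha,s}$.*

**Lemma 3.2.** *Assume (3). For each $K\ge1$ there is $\eta>0$ with the following property. If $c^\star_m(f)\le Kc^\star_{2m}(f)$ and $\pi$ is a greedy ordering of $f$, then*

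$$\gamma_n(f,\pi)\ge\eta\,w_mc^\star_{2m}(f)$$

*for at least $\eta m$ indices $n\in[m,2m]$.*

*Proof of Lemma 3.1.* Assume that the right side of (6) is finite. The sum of the terms $c_{\pi(k)}(f)g_{\pi(k)}$ with $k>n$ and $2^i<k\le2^{i+1}$ has norm at most $w_{2^i}c^\star_{2^i}(f)$. The series of these blocks therefore converges. Its sum has the same coefficients as $f-G_n(f,\pi)$, so it equals that vector. This proves (6).

We also have $\|f\|^p\le(w_1c_1^\star(f))^p+\gamma_1(f)^p$. Now apply (E2) and (4) to the non-increasing majorant $\sup_{k\ge n}\gamma_k(f)$. □

*Proof of Lemma 3.2.* Write $c_n^\star=c_n^\star(f)$ and $\gamma_n=\gamma_n(f,\pi)$. We may assume $c^\star_{2m}>0$. With $c$ as in (3), put $\theta=3^{-1/p}c/2$, and fix an integer $L\ge K/\theta$. If $m<2L$, the single index $n=m$ suffices, since $\gamma_m\gtrsim c^\star_{m+1}\ge c^\star_{2m}$ and $w_m\le w_{2L}$.

Let $m\ge2L$ and $\ell=\lfloor m/(2L)\rfloor\ge m/(4L)$. The interval $[m,2m]$ contains $L$ consecutive intervals of length $2\ell$. Over all of them together, $c_n^\star$ decreases by at most $Kc^\star_{2m}$. Hence on one of them, say $[n_0,n_0+2\ell]$, we have

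$$a\le c_n^\star\le(1+\theta)a,\qquad a:=c^\star_{n_0+2\ell}\ge c^\star_{2m}.$$

We claim that $\gamma_n\ge\theta aw_\ell$ for at least $c\ell/2$ indices in this interval. Since $w_m\le(4L)^{1/p}w_\ell$, the claim proves the lemma.

As $c\le1$, the claim holds if the inequality is true throughout $[n_0,n_0+\ell]$. Otherwise choose $n_1\in[n_0,n_0+\ell]$ with $\gamma_{n_1}<\theta aw_\ell$. Consider the path of length $\ell$ given by $k_j=\pi(n_1+j)$ and $\varepsilon_j=c_{k_j}(f)/|c_{k_j}(f)|$. The vectors $aS_n$ and $G_{n_1+n}(f,\pi)-G_{n_1}(f,\pi)$ differ by an element of $\Sigma_\ell$ whose coefficients have modulus at most $\theta a$. Thus

$$a^p\|S_n\|^p\le2(\theta aw_\ell)^p+\gamma_{n_1+n}^p,\qquad1\le n\le\ell.$$

Since $\|S_n\|\le w_\ell$, condition (3) gives at least $c\ell/2$ indices $n$ with $\|S_n\|\ge cw_\ell/2=3^{1/p}\theta w_\ell$. For each of them, $\gamma_{n_1+n}\ge\theta aw_\ell$. □

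Two further lemmas give 3 ⇒ 1, and they will be used again in Section 5. In both, $e_n$ stands for $\gamma_n$. If $\mathcal S$ is a Schauder basis, it may instead stand for $\vartheta_n$. We write $\mathcal N(f)=\|\{e_n(f)\}\|_E$. The two-block test vectors in the second proof adapt those used for unconditional bases in [7, 15].

**Lemma 3.3.** *If $\{f:\mathcal N(f)<\infty\}$ is closed under addition, then there are $k_0\ge1$ and $B<\infty$ such that*

$$\mathcal N(u+v)\le B\big(\mathcal N(u)+\mathcal N(v)\big) \tag{7}$$

*whenever $u$ and $v$ have disjoint finite supports in $(k_0,\infty)$.*

**Lemma 3.4.** *The conclusion of Lemma 3.3 implies that $\mathcal S$ is super-democratic in the mean.*

*Proof of Lemma 3.3.* Suppose that no such $k_0,B$ exist. Let $A\ge2$ bound the norms of both shifts on $E$. By (E2), the indicator of $[0,L]$ satisfies $\|\chi_{[0,L]}\|_E\lesssim A^L$.

By homogeneity we can inductively choose numbers $\delta_j>0$ and vectors $u_j,v_j$ with disjoint finite supports as follows. Writing $z_j=u_j+v_j$ and $L_j=\sum_{i<j}|\operatorname{supp}z_i|$, we require

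$$A^{L_j}\delta_j\le2^{-j^2},\qquad\delta_{j+1}^p\le\delta_j^p/2,\qquad\mathcal N(u_j)+\mathcal N(v_j)\le\delta_j,\qquad\mathcal N(z_j)\ge1/\delta_j .$$

We also require the support of $z_j$ to lie to the right of all earlier supports. Finally, we take $\delta_j$ so small that the coefficients of $z_j$ are smaller in modulus than all earlier non-zero coefficients. Put $u=\sum u_j$, $v=\sum v_j$ and $z=u+v$. The greedy orderings of these vectors exhaust their blocks one after another.

Let $L'_j=\sum_{i<j}|\operatorname{supp}u_i|\le L_j$. For $L_j'\le n<L'_{j+1}$ we have

$$e_n(u)\lesssim e_{n-L_j'}(u_j)+\delta_{j+1}.$$

So the restriction of $\{e_n(u)\}$ to this range has $E$-norm at most a constant times $A^{L_j}\delta_j+A^{L_{j+1}}\delta_{j+1}\le2^{1-j^2}$. By (E1), $\mathcal N(u)<\infty$. In the same way, $\mathcal N(v)<\infty$.

On the other hand, for $0\le n<|\operatorname{supp}z_j|$,

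$$e_n(z_j)\lesssim e_{L_j+n}(z)+\delta_{j+1}.$$

For $\gamma_n$ this is the $p$-triangle inequality. For $\vartheta_n$ it follows by projecting onto the smallest interval containing $\operatorname{supp}z_j$; such projections are uniformly bounded for a Schauder basis. Hence $1/\delta_j\lesssim A^{L_j}\mathcal N(z)+1$. Multiplying by $\delta_j$ and letting $j\to\infty$ gives $\mathcal N(z)=\infty$, a contradiction. □

*Proof of Lemma 3.4.* Suppose that (3) fails. Then there is a sequence of paths, of lengths $m$, along which

$$\sum_{n\le m}\|S_n\|=o(mw_m).$$

Since $\|S_n\|\gtrsim1$, both $w_m$ and $m$ tend to infinity. If $\mathcal S$ is a Schauder basis, it is not super-democratic. In that case we take paths with increasing indices and $\max_n\|S_n\|=o(w_m)$.

Fix $\lambda\in\mathbb N$ and put $r=\lceil m/\lambda\rceil$, so that $w_r\ge\lambda^{-1/p}w_m\to\infty$. For large $m$ there is $v_0\in\Sigma_r$, supported beyond $k_0$, with $c_1^\star(v_0)\le1$ and $\|v_0\|\ge w_r/2$. Indeed, deleting the first $k_0$ coordinates of a nearly extremal vector changes the $p$-th power of its norm by at most $w_{k_0}^p$.

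Let $\ell=\lfloor m/(2k_0+4)\rfloor$. The path contains $k_0+2$ disjoint segments of $2\ell$ consecutive steps. At least two of them use no index $k\le k_0$. Let $\Lambda_1,\Lambda_2$ be their index sets, in order of appearance. Put $\Gamma=[1,\max\Lambda_1]$ in the Schauder case and $\Gamma=\Lambda_1$ otherwise.

The part of $v_0$ on $\Gamma$ vanishes on $\Lambda_2$, and the remaining part vanishes on $\Lambda_1$. Let $v$ be one half of the part with the larger norm. Then $\|v\|\gtrsim w_r$ and $c_1^\star(v)\le1/2$. Moreover, $v$ vanishes on the indices of one of the two segments, say the one with steps in $(a,a+2\ell]$. Since $e_n(v)\le w_r$ for all $n$ and $e_n(v)=0$ for $n\ge r$,

$$\mathcal N(v)\lesssim r^\alpha w_r.$$

By averaging, choose $n_0\in(a,a+\ell]$ with $\|S_{n_0}\|=o(w_m)$. Put $T_n=S_{n_0+n}-S_{n_0}$ for $0\le n\le\ell$. Then $\|T_n\|\le w_m$ and $\sum_n\|T_n\|=o(mw_m)$. Perturb the non-zero coefficients of $T_\ell$ so that their moduli exceed $1/2$ and increase strictly along the path. If the perturbation is small enough, the resulting vector $u$ satisfies $\gamma_n(u)\le2\|T_{\ell-n}\|$ for $0\le n\le\ell$. By (E4), or simply by (E1) and (E2) in the Schauder case,

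$$\mathcal N(u)=o(m^\alpha w_m)=o(m^\alpha w_r).$$

The first $\ell$ greedy steps for $u+v$ stay in $\operatorname{supp}u$. Hence $\gamma_n(u+v)^p\ge\|v\|^p-\gamma_n(u)^p$ for $n\le\ell$. In the Schauder case, projecting onto $\Gamma$ or its complement also gives $\vartheta_n(u+v)\gtrsim\|v\|$ for $n\le\ell$. In either case $e_n(u+v)\gtrsim w_r$ for all but $o(m)$ indices $n\le\ell$. Property (E3), applied at one scale $\ell/4<2^j\le\ell/2$, yields

$$\mathcal N(u+v)\gtrsim m^\alpha w_r.$$

The implied constants do not depend on $\lambda$. Insert these three estimates in (7), divide by $m^\alpha w_r$, and let $m\to\infty$. We obtain $1\lesssim B\lambda^{-\alpha}$, which is false for large $\lambda$. □

*Proof of Theorem 3.1.*

1 ⇒ 2. By Lemma 3.1, it suffices to prove $|f|_{\alpha,s}\lesssim\|\{\gamma_n(f,\pi)\}\|_E$. Put $b_j=2^{j\alpha}w_{2^j}c^\star_{2^j}(f)$ and $K=2^{1+\alpha+1/p}$. Define

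$$t_j=\begin{cases}w_{2^j}c^\star_{2^{j+1}}(f)&\text{if }c^\star_{2^j}(f)\le Kc^\star_{2^{j+1}}(f),\\0&\text{otherwise.}\end{cases}$$

Lemma 3.2 and (E3) give $\|\{2^{j\alpha}t_j\}\|_{\ell_s}\lesssim\|\{\gamma_n(f,\pi)\}\|_E$. By (2), we have $b_{j+1}\le K2^{j\alpha}t_j$ in the first case and $b_{j+1}\le b_j/2$ in the second. Therefore

$$b_j\le2^{-j}b_0+K\sum_{i<j}2^{-(j-1-i)}\,2^{i\alpha}t_i .$$

Since $b_0\lesssim\|f\|$, inequality (4) gives the required estimate.

2 ⇒ 3. This follows from Remark 3.1.

3 ⇒ 1. Combine Lemmas 3.3 and 3.4.

The statement about Schauder bases follows from Remark 2.1. □

## 4. The critical rate

Without (1), the Lorentz description of $\mathcal G^\alpha_s$ need not extend to $\mathcal A^\alpha_s$. A single number decides when it does.

**Definition 4.1.** An exponent $b\ge0$ is *admissible* if there is $C<\infty$ such that

$$w_mc^\star_m(f)\le C\,(N/m)^b\,\|f\|,\qquad f\in\Sigma_N,\quad m,N\ge1. \tag{8}$$

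The *critical rate* $\beta(\mathcal S)$ is the infimum of the admissible exponents, with $\inf\emptyset=\infty$.

**Theorem 4.1.** *Let $\mathcal S$ be a basis of a quasi-Banach space, $\alpha>0$ and $s\in(0,\infty]$. The sets $\mathcal G^\alpha_s$ and $\mathcal A^\alpha_s$ coincide if and only if $\alpha>\beta(\mathcal S)$. In that case*

$$\mathcal A^\alpha_s=\mathcal{CG}^\alpha_s=\mathcal G^\alpha_s=\mathcal K^{1/\alpha}_s(w)$$

*with equivalent quasi-norms.*

**Remark 4.1.** The answer does not depend on $s$, and equality fails at the critical rate whenever that rate is positive and finite. Taking $m=N$ in (8) shows that $\beta(\mathcal S)=\infty$ unless $\mathcal S$ is super-democratic. Estimate (1) implies $\beta(\mathcal S)=0$.

The first lemma below is a standard type of inverse estimate (see [6, Chapter 7]). The second settles the endpoint. It is in the spirit of Shneiberg's theorem on the stability of isomorphisms in interpolation scales [11]. We prove it directly, since $\mathcal{CG}^\alpha_s$ need not be linear.

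**Lemma 4.1.** *If $\alpha>\beta(\mathcal S)$, then $|f|_{\alpha,s}\lesssim\|f\|_{\mathcal A^\alpha_s}$.*

**Lemma 4.2.** *Suppose that, for some $k_0\ge1$, we have $|f|_{\alpha,s}\lesssim\|f\|_{\mathcal{CG}^\alpha_s}$ for all $f$ with finite support in $(k_0,\infty)$. Then $\alpha>\beta(\mathcal S)$.*

*Proof of Lemma 4.1.* Fix an admissible $b<\alpha$ and let $f\in\mathcal A^\alpha_s$. Choose $f_j\in\Sigma_{2^j}$ with $\|f-f_j\|\le2\sigma_{2^j}(f)$. Then $u_i=f_i-f_{i-1}$ lies in $\Sigma_{2^{i+1}}$ and satisfies $\|u_i\|\lesssim\sigma_{2^{i-1}}(f)$. Also $f=f_j+\sum_{d\ge1}u_{j+d}$.

Fix $j$ and put $m_d=\lceil2^j/(2d^2)\rceil$, so that $\sum_d(m_d-1)<2^j$. Discard the support of $f_j$ and, for each $d$, the indices of the $m_d-1$ largest coefficients of $u_{j+d}$. Fewer than $2^{j+1}$ indices are discarded, so

$$c^\star_{2^{j+1}}(f)\le\sum_{d\ge1}c^\star_{m_d}(u_{j+d}).$$

Since $2^{j+1}\le4d^2m_d$, inequalities (2) and (8) give

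$$w_{2^{j+1}}c^\star_{2^{j+1}}(f)\lesssim\sum_{d\ge1}d^{2b+2/p}\,2^{db}\,\sigma_{2^{j+d-1}}(f).$$

Multiply by $2^{j\alpha}$ and apply (4) with $\delta=(\alpha-b)/2$. The remaining term of $|f|_{\alpha,s}$ is $w_1c_1^\star(f)\lesssim\|f\|$. □

*Proof of Lemma 4.2.* Let $f\in\Sigma_{2^J}$ be supported beyond $k_0$, with greedy ordering $\pi$. For $0<\delta\le\alpha/2$ put $\kappa=(1-2^{-\delta})^{-1}$ and

$$u_i=2^{-i\delta}G_{2^i}(f,\pi)\quad(0\le i<J),\qquad u_J=\kappa2^{-J\delta}f,\qquad F=\sum_{i=0}^Ju_i .$$

Passing from $f$ to $F$ multiplies the coefficient with index $\pi(n)$ by $\kappa2^{-j\delta}$ when $2^{j-1}<n\le2^j$. Hence

$$|F|_{\alpha,s}=\kappa\,|f|_{\alpha-\delta,s}.$$

These multipliers decrease strictly with $j$. So for $j\le J$, the first $2^j$ indices of any greedy ordering of $F$ contain the supports of $u_0,\dots,u_j$. Thus $\vartheta_{2^j}(F)^p\le\sum_{i>j}\|u_i\|^p$, and also $\|F\|^p\le\sum_i\|u_i\|^p$. By (E2) and (4),

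$$\|F\|_{\mathcal{CG}^\alpha_s}\lesssim\big\|\{2^{i\alpha}\|u_i\|\}_{i\le J}\big\|_{\ell_s}.$$

We estimate the right side using $\|G_{2^i}(f,\pi)\|^p\le\|f\|^p+\gamma_{2^i}(f)^p$, followed by (6) and (4). The hypothesis, applied to $F$, then gives

$$\kappa\,|f|_{\alpha-\delta,s}\le C\Big(\kappa\,2^{J(\alpha-\delta)}\|f\|+|f|_{\alpha-\delta,s}\Big).$$

The constant $C$ is independent of $\delta$, because $\alpha-\delta\ge\alpha/2$. Fix $\delta$ so small that $\kappa\ge2C$. The last term is finite and can be absorbed, which leaves

$$|f|_{\alpha-\delta,s}\le2C\,2^{J(\alpha-\delta)}\|f\|.$$

By (2), this proves (8) with $b=\alpha-\delta$ for vectors supported beyond $k_0$.

For general $f\in\Sigma_N$ and $m\le N$, let $f'$ be obtained by deleting the first $k_0$ coordinates. Then $\|f'\|\lesssim\|f\|$. If $m>2k_0$, use $c^\star_m(f)\le c^\star_{m-k_0}(f')$ and (2). If $m\le2k_0$, use $w_mc^\star_m(f)\lesssim\|f\|$. So $\alpha-\delta$ is admissible. □

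*Proof of Theorem 4.1.* If $\alpha>\beta(\mathcal S)$, Lemmas 4.1 and 3.1 give

$$|f|_{\alpha,s}\lesssim\|f\|_{\mathcal A^\alpha_s}\le\|f\|_{\mathcal{CG}^\alpha_s}\le\|f\|_{\mathcal G^\alpha_s}\lesssim|f|_{\alpha,s}.$$

Conversely, suppose that $\mathcal G^\alpha_s=\mathcal A^\alpha_s$. The class $\mathcal A^\alpha_s$ is a quasi-Banach space [10], so Theorem 3.1 gives $\mathcal A^\alpha_s=\mathcal K^{1/\alpha}_s(w)$ as sets. The coefficient map from $\mathcal A^\alpha_s$ into the corresponding weighted Lorentz sequence space has closed graph, and is therefore bounded. Thus $|f|_{\alpha,s}\lesssim\|f\|_{\mathcal A^\alpha_s}\le\|f\|_{\mathcal{CG}^\alpha_s}$, and Lemma 4.2 applies. □

Following Temlyakov [13], as in [8], call $\mathcal S$ *$\alpha$-greedy* if $\sigma_m(f)=O(m^{-\alpha})$ always implies $\gamma_m(f)=O(m^{-\alpha})$.

**Corollary 1.** *A basis is $\alpha$-greedy if and only if $\alpha>\beta(\mathcal S)$.*

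*Proof.* An $\alpha$-greedy basis satisfies $\mathcal G^\alpha_\infty=\mathcal A^\alpha_\infty$, so Theorem 4.1 applies. The converse follows from Lemma 4.1 with $s=\infty$, together with (6). □

## 5. Chebyshev greedy approximation with Schauder bases

For Schauder bases, optimizing the coefficients on the greedy set does not enlarge the range of optimal rates.

**Theorem 5.1.** *Let $\mathcal S$ be a Schauder basis of a quasi-Banach space, $\alpha>0$ and $s\in(0,\infty]$. The following are equivalent.*

1. *$\alpha>\beta(\mathcal S)$.*
2. *$\mathcal{CG}^\alpha_s=\mathcal A^\alpha_s$ as sets.*
3. *$\mathcal{CG}^\alpha_s$ is closed under addition.*

*Proof.* By Theorem 4.1, only 3 ⇒ 1 needs proof. Write $\mathcal N=\|\cdot\|_{\mathcal{CG}^\alpha_s}$. Lemma 3.3 provides $k_0$ and $B$ for which (7) holds. By Lemma 3.4 and Theorem 3.1, we may also use (5).

Let $u\ne0$ have finite support in $(k_0,\infty)$, and let $k_1=\max\operatorname{supp}u$. For $\lambda=2^d$ put

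$$v=\frac12\sum_{n\ge1}c^\star_{\lambda n}(u)\,g_{k_1+n}.$$

Then $\pi(n)=k_1+n$ is a greedy ordering of $v$. We claim that

$$\gamma_n(v,\pi)\lesssim\vartheta_{\lambda(n+1)}(u+v),\qquad n\ge0 .$$

The left side vanishes if $c^\star_{\lambda(n+1)}(u)=0$. Otherwise $u$ has $\lambda(n+1)$ coefficients that are strictly larger in modulus than every coefficient of $v$ beyond $k_1+n$. The first $\lambda(n+1)$ greedy indices of $u+v$ then lie in $[1,k_1+n]$. Projecting onto the complement of this interval proves the claim.

Using (5), the claim, (E2), (7) and Lemma 3.1, we obtain

$$|v|_{\alpha,s}\lesssim\big\|\{2^{j\alpha}\vartheta_{2^{j+d}}(u+v)\}_{j\ge0}\big\|_{\ell_s}\lesssim\lambda^{-\alpha}\mathcal N(u+v)\lesssim\lambda^{-\alpha}\big(\mathcal N(u)+|v|_{\alpha,s}\big).$$

The constants are independent of $\lambda$ and $u$. For a large fixed $\lambda$, it follows that $|v|_{\alpha,s}\lesssim\mathcal N(u)$. Since $c^\star_{2^{j+d}}(u)=2c^\star_{2^j}(v)$, inequality (2) gives

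$$|u|_{\alpha,s}\lesssim c_1^\star(u)+|v|_{\alpha,s}\lesssim\mathcal N(u).$$

Lemma 4.2 now shows that $\alpha>\beta(\mathcal S)$. □

**Corollary 2.** *If $\mathcal S$ is a super-democratic Schauder basis and $0<\alpha\le\beta(\mathcal S)$, then for every $s\in(0,\infty]$,*

$$\mathcal K^{1/\alpha}_s(w)=\mathcal G^\alpha_s\subsetneq\mathcal{CG}^\alpha_s\subsetneq\mathcal A^\alpha_s .$$

*Proof.* The classes $\mathcal G^\alpha_s$ and $\mathcal A^\alpha_s$ are linear, and $\mathcal{CG}^\alpha_s$ is not. □

## 6. Examples

Democracy alone does not suffice in Theorem 3.1. The summing basis of $c_0$ satisfies $\|\sum_{k\in\Lambda}g_k\|=|\Lambda|$ and $\|\sum_{k\le m}(-1)^kg_k\|=1$. It is therefore democratic, yet none of its greedy classes is linear.

Super-democratic bases that are not quasi-greedy are known; see, for example, [4]. We now construct such bases in Hilbert space with a prescribed critical rate. Recall that a basis is *truncation quasi-greedy* if

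$$c^\star_m(f)\,\Big\|\sum_{n\le m}\operatorname{sign}\big(c_{\pi(n)}(f)\big)g_{\pi(n)}\Big\|\lesssim\|f\|$$

for all $f$, $m$ and greedy orderings $\pi$. Quasi-greedy bases have this property [1, Theorem 4.13]. Together with super-democracy, it implies (1).

**Theorem 6.1.** *For each $b\in[0,\infty]$, the space $\ell_2$ has a super-democratic Schauder basis $\mathcal S$ with $w_m\asymp m^{1/2}$ and $\beta(\mathcal S)=b$, for which (1) fails. In particular, $\mathcal S$ is neither quasi-greedy nor truncation quasi-greedy. For all $\alpha>0$ and $s\in(0,\infty]$,*

$$\mathcal G^\alpha_s=\{f:\{c_k(f)\}\in\ell_{\tau,s}\},\qquad\frac1\tau=\alpha+\frac12,$$

*and this class equals $\mathcal A^\alpha_s$ if and only if $\alpha>b$.*

*Proof.* The last sentence follows from the first by Theorems 3.1 and 4.1.

*Construction.* Let $Y$ be $L_2$ on the unit circle with weight $|1-\xi|^{1/2}$, and let $y_n(\xi)=\xi^n$. If $\mathbb F=\mathbb R$, regard $Y$ as a real space. By Babenko's theorem [2], the trigonometric system is a Schauder basis of the complex space $Y$. So $\{y_n\}_{n\ge1}$ is a basic sequence. Its elements have equal norms, and

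$$\Big\|\sum_na_ny_n\Big\|_Y^2\lesssim\sum_n|a_n|^2,\qquad\Big\|\sum_{n\le M}y_n\Big\|_Y^2\lesssim M^{1/2}.$$

The first bound holds because the weight is bounded. The second follows from $|\sum_{n\le M}\xi^n|\le\min(M,2/|1-\xi|)$.

Define $z\in\ell_2$ and its tails by

$$z_i=\begin{cases}i^{-1/2}(1+\log i)^{-1},&b=0,\\ i^{-b-1/2},&0<b<\infty,\\ 2^{1-i},&b=\infty,\end{cases}\qquad\rho_r=\Big(\sum_{i>r}z_i^2\Big)^{1/2}.$$

Write $z^{(d)}=(z_1,\dots,z_d)$, and let $|\cdot|$ denote the Euclidean norm. For $d\ge2$, put $\zeta_d=z^{(d)}/|z^{(d)}|$, and let $Q_d$ be the orthogonal projection of $\mathbb F^d$ onto $\zeta_d^\perp$. Set

$$[x]_d^2=|Q_dx|^2+\rho_d^2|x|^2,\qquad x\in\mathbb F^d.$$

Choose $M_d$ so that $\|\sum_{n\le M_d}y_n\|_Y^2\le\rho_d^2M_d$. Let $H_d$ be the space of arrays $f$ with rows $x^1,\dots,x^{M_d}\in\mathbb F^d$, with the Hilbert norm

$$\|f\|^2=\sum_n[x^n]_d^2+\Big\|\sum_n\langle x^n,\zeta_d\rangle y_n\Big\|_Y^2 .$$

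Let $\mathcal S$ consist of the coordinate vectors of the Hilbert sum $\bigoplus_{d\ge2}H_d$. Order them first by $d$, then by row, and then within each row. All constants below are independent of $d$.

*The Schauder property.* We have $\|f\|^2\lesssim\sum_n|x^n|^2$ on $H_d$, and the reverse estimate holds for arrays with one non-zero row. Projections onto initial sets of rows are uniformly bounded, because $\{y_n\}$ is basic. It follows that $|x^n|\lesssim\|f\|$ for each $n$. Hence projections onto parts of one row are also uniformly bounded. So $\mathcal S$ is a quasi-normed Schauder basis, and $w_m\lesssim m^{1/2}$.

*Super-democracy.* Let $x\in\mathbb F^d$ have entries of modulus $0$ or $1$. Write $x=tz^{(d)}+q$ with $q=Q_dx$. If $|x_1|\le|x_2|$, then $|t|(z_1-z_2)\le2|q|$. Otherwise $x_2=0$, and $|t|z_2\le|q|$. In both cases $|x|\lesssim|q|\le[x]_d$. Summing squares over all rows gives $\|S_m\|^2\gtrsim m$ for every path.

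*The lower bound for $\beta$.* Let $f_d\in H_d$ have all rows equal to $z^{(d)}$. Then

$$f_d\in\Sigma_{dM_d},\qquad c^\star_{M_d}(f_d)=1,\qquad\|f_d\|\lesssim\rho_dM_d^{1/2}.$$

Since $\rho_d\to0$, estimate (1) fails. Moreover, any admissible exponent $b'$ satisfies $1\lesssim d^{b'}\rho_d$ for all $d$. We have $\rho_d\asymp d^{-b}$ for $0<b<\infty$, and $\rho_d\asymp2^{-d}$ for $b=\infty$. Thus $\beta(\mathcal S)\ge b$.

*The upper bound for $\beta$.* Let $b<\alpha<\infty$ and $1/\tau=\alpha+1/2$. Direct summation gives

$$\|z^{(r)}\|_{\ell_\tau}\lesssim r^{\alpha+1/2}z_r\lesssim r^\alpha\rho_r .$$

Let $x=tz^{(d)}+q$, with $q=Q_dx$, have $r\ge1$ non-zero entries. Outside its support we have $q_i=-tz_i$, so $|q|^2\ge|t|^2\sum_{r<i\le d}z_i^2$. Also $|x|\ge|t|$. Together these give $[x]_d\ge|t|\rho_r$. Restricting the decomposition to the support of $x$, we obtain

$$\|x\|_{\ell_\tau}\lesssim|t|\,\|z^{(r)}\|_{\ell_\tau}+r^\alpha|q|\lesssim r^\alpha[x]_d .$$

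Now let $f\in\Sigma_N$ have non-zero rows $x^\nu\in\mathbb F^{d_\nu}$, with $r_\nu$ non-zero entries each. Since $\alpha\tau+\tau/2=1$, Hölder's inequality gives

$$m\,c^\star_m(f)^\tau\le\sum_\nu\|x^\nu\|_{\ell_\tau}^\tau\lesssim\Big(\sum_\nu r_\nu\Big)^{\alpha\tau}\Big(\sum_\nu[x^\nu]_{d_\nu}^2\Big)^{\tau/2}\le N^{\alpha\tau}\|f\|^\tau .$$

This is (8) with exponent $\alpha$. Hence $\beta(\mathcal S)\le b$. □

**Remark 6.1.** By Corollary 1, whether a Schauder basis of Hilbert space is $\alpha$-greedy can depend on $\alpha$. The possible sets of such $\alpha$ are exactly the intervals $(b,\infty)$ with $0\le b\le\infty$.

Finally, the averaging in (3) cannot be dropped for Markushevich bases.

**Proposition 6.1.** *The space $\ell_2$ has a non-democratic basis that satisfies (3) with $w_m\asymp m^{1/2}$. Its greedy classes therefore have the same coefficient description as those of an orthonormal basis.*

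*Proof.* For $j\ge0$, give $\mathbb F^{4^j}$ the norm

$$\|x\|^2=|x-\bar x\mathbf 1|^2+|\bar x|^2,$$

where $\bar x$ is the mean of the entries and $\mathbf 1=(1,\dots,1)$. Then $\max_i|x_i|\le\sqrt2\,\|x\|$ and $\|x\|\le|x|$. So the coordinate vectors form a basis of the Hilbert sum of these spaces, and $w_m\le m^{1/2}$.

If $x$ has $r$ entries of modulus one and all others zero, then

$$\|x\|^2\ge r-r^2/4^j\ge\tfrac12\min(r,4^j-r).$$

The sum of the $4^j$ vectors of block $j$ has norm $1$. A sum of $4^j$ vectors from block $j+1$ has squared norm at least $4^j/2$. So the basis is not democratic.

Let $D$ consist of $0$ and the finite sums of distinct numbers $4^j$, $j\ge0$. Summing the last displayed inequality over the blocks gives $\|S_n\|^2\ge\frac12\operatorname{dist}(n,D)$ for every path. For $2\cdot4^j\le n\le3\cdot4^j$, this distance is at least $\frac23\,4^j$. Given $m\ge3$, take the largest $j$ with $3\cdot4^j\le m$. Then $4^j>m/12$, and so $\frac1m\sum_{n\le m}\|S_n\|\gtrsim m^{1/2}$. The cases $m\le2$ are immediate. □
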